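# Sharp Limits on Contact-Force Minimization in Multi-Robot Systems for Cooperative Object Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much contact force a large team of $N$ robots must waste when it pushes a ball in $\mathbb R^n$ along a velocity command. We use the frictionless elastic-contact model of Wu, Qin, Liu and Jiang, which ignores collisions between robots, and we bound the robots' relative speed and penetration. Commands have bounded velocity, acceleration and jerk. The excess force is the sum of the contact-force magnitudes minus the magnitude of the commanded force. Under exact tracking, its optimal worst-case order is $N^{-2/n}$ for a fixed cage and $N^{-1}$ when the command is known in advance. Our main result is that, for $n\ge3$, causal controllers improve on a fixed cage by a logarithmic factor and no more. The optimal peak excess has order $N^{-2/n}/\log N$, and the optimal time-averaged excess has order $N^{-2/n}/(\log N)^{3/2}$. The lower bounds persist under explicit small tracking errors, and one controller based on quadratic programming (QP) attains both orders.

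## I. Introduction

Robots that cage an object can only push it. The components of their forces that are not aligned with the required acceleration cancel, but they still load the robots and squeeze the object. Reducing them requires handing the load from robot to robot as the command turns, and the speed of the robots limits this handover.

Reference [1] placed the robots along fixed directions around a ball and distributed the force by a regularized QP, with the aim of minimizing the sum of the contact-force magnitudes. It proved Lipschitz continuity and local practical tracking, but did not quantify that sum. Reference [2] used a similar allocation for rectangular objects. References [3], [4] studied force-optimal grasps. Reference [5] showed that $N$ fixed unit contacts lose a fraction of order $N^{-2/(n-1)}$ of their force in the worst direction, even when optimally placed. That bound involves no dynamics. Reference [6] designed thrust allocations that trade Lipschitz constants against power, and reference [7] bounded the cost of rate limits at propeller reversals.

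Letting the robots circulate around the object leads to a pursuit problem, in which slow robots try to stay near a quickly moving direction. The closest earlier work here is the covering game of Bollobás and Leader. Reference [8] proved that the number of cops needed to cover a speed-two robber on an $L\times L$ grid lies between orders $L^{1.357}$ and $L^{1.999}$. In the transport problem the command selects the speed ratio, because a weak force can turn quickly. The decisive ratio turns out to depend on $N$, and bounds for a fixed ratio do not identify it.

In this paper, we find the optimal order of the excess force for the model of [1]. In three dimensions, the worst-case orders under exact tracking are as follows.

| Controller class | Peak excess | Mean excess |
|---|---|---|
| Fixed cage | $N^{-2/3}$ | $N^{-2/3}$ |
| Causal | $N^{-2/3}/\log N$ | $N^{-2/3}/(\log N)^{3/2}$ |
| Full preview | $N^{-1}$ | $N^{-1}$ |

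We also show that the QP of [1] wastes a constant fraction of its force in some direction, however many robots are used. To our knowledge, these results are new.

Several tools are borrowed. Descending through scales to a sparsely guarded region, and operating teams in shifts, both appear in [8]. Our random commands are close in spirit to the unpredictable paths of [9], [10]. The mean upper bound uses the fact, going back to [11], [12], that a Lipschitz curve is nearly straight at most scales. We prove every estimate that we use.

## II. Problem Formulation

### A. The Transport System

Let $n\ge2$ and $m=n-1$, and let $\mathbb S$ be the unit sphere of $\mathbb R^n$. Let $R$ be the sum of the robot radius and the object radius. The model of [1] is

$$\dot p_i=v_i,\qquad \dot p_o=v_o,\qquad \dot v_o=\sum_{i=1}^N\lambda_iu_i,\tag{1}$$

where the pushing direction and the force magnitude of robot $i$ are

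$$u_i=\frac{p_o-p_i}{|p_o-p_i|},\qquad \lambda_i=k_f\max\{R-|p_i-p_o|,0\}.\tag{2}$$

### B. Control Objective and Assumptions

Fix positive constants $\bar v,A,J,V$.

**Assumption 1.** The command $v_c:\mathbb R\to\mathbb R^n$ is smooth and vanishes for $t\le0$. With $a=\dot v_c$,

$$|v_c|\le\bar v,\qquad |a|\le A,\qquad |\dot a|\le J.\tag{3}$$

**Assumption 2.** The robot trajectories are absolutely continuous, and

$$|v_i-v_o|\le V\ \text{ a.e.},\qquad |p_i-p_o|\ge R/2.\tag{4}$$

A *controller* is a Borel map that assigns to each command a trajectory of (1) on $t\ge0$ satisfying (4) and $v_o(0)=0$. It may choose the initial robot positions. A controller is

- *exact* if $v_o=v_c$ for every command;
- *causal* if its trajectory up to time $t$ depends only on the command up to time $t$;
- *static* if $u_i(t)=U_i(a(t))$ for maps $U_i$ with Lipschitz constant $2V/(JR)$.

Every fixed cage is static, whatever rule sets its force magnitudes. Controllers on which neither causality nor staticity is imposed are said to have *preview*.

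The *excess force* is $w=\sum_i\lambda_i-|a|$. We measure performance by

$$\hat w=\limsup_{t\to\infty}w(t),\qquad \bar w=\limsup_{t\to\infty}\frac1t\int_0^tw,\qquad \delta_v=\limsup_{t\to\infty}|v_o-v_c|.\tag{5}$$

The results are expressed through

$$K=\log N,\qquad F=\frac{JR}{V},\qquad h=\Big(\frac{J}{k_fVN}\Big)^{1/n}.\tag{6}$$

**Remark 1.** Assumption 2 is our addition to [1]. Without a speed limit, one robot could stay aligned with $a$ wherever $a\neq0$. The causal class contains the well-posed feedback laws that respect (4), including dynamic, time-varying and discontinuous ones. As in [1], robots may overlap one another. The lower bounds remain valid if this is forbidden, but the upper bounds use it.

## III. Controller Design and Main Result

In this section, we first steer the pushing directions so that robots gather where the command is heading. We then distribute the force among the nearby robots by a QP.

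Outside the theorem statements, units are chosen so that $R=V=1$. Unless stated otherwise, positive constants $c,C$ depend only on $n$. Throughout, $N$ exceeds a threshold that may depend on all the fixed parameters. Fix a smooth $\varphi:\mathbb R\to[0,1]$ that is supported in $[1/2,3]$ and equals one on $[1,2]$.

### A. Control of the Pushing Directions

Set

$$\beta=K^{-1/2},\qquad T=N^{-1/(4n)},\qquad b=T^3.$$

Partition $\mathbb S$ into at most $N/6$ cells of positive area and diameter at most $CN^{-1/m}$, for example the Voronoi cells of a maximal separated set. Choose a home point in each cell. Form six teams, each with one robot per home point. Unused robots keep a fixed relative position with zero force.

For each integer $j$, team $j\bmod 6$ runs a cycle on $[jT,(j+6)T]$. During the first half its directions leave the home points as described below. During the second half they retrace their paths.

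Let $r=|a(jT)|/J$. If $r<K^{-2}$, the cycle is *idle* and the directions stay at home. Otherwise the cycle is *active*, and $Jr/2\le|a|\le2Jr$ during its first half. In that case put

$$\sigma=2(t-jT)/r,\qquad S=2T/r,\qquad \nu=\min\{r/2,\beta\}.$$

The commanded direction $u=a/|a|$ is then a 1-Lipschitz function of $\sigma\in[0,3S]$.

For $\ell\in\{b,2b,4b,\dots\}$, let $\tau_\ell(\sigma)$ be the least $\tau\in[0,\sigma]$ with $|u(\sigma)-u(\sigma-\tau)|=\ell$. Scales for which there is no such $\tau$ are omitted. Let $\Pi_\ell$ be the orthogonal projection onto the hyperplane normal to $u(\sigma)-u(\sigma-\tau_\ell)$. With $y=x-u(\sigma)$ and $H_s(y)=y/(s+|y|)$, define

$$X(\sigma,x)=-\frac\nu8\Big[H_b(y)+\eta\sum_\ell\varphi(|y|/\ell)\,H_{\beta\tau_\ell}(\Pi_\ell y)\Big],\tag{7}$$

where $\eta\in(0,1)$ is a small constant. The directions of the team follow the flow

$$dx/d\sigma=(I-xx^\top)X(\sigma,x)$$

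on $\mathbb S$. The first term of (7) attracts robots to the commanded direction. The second attracts them to its extrapolated path, using a separate extrapolation at each scale.

### B. Allocation of the Contact Forces

Let $\Theta_i^0\le C/N$ be the area of the cell of robot $i$, and let $\Theta_i$ be the area of its image under the flow. In an idle cycle, set $\Theta_i=\Theta_i^0$ and $G=0$. In an active cycle, set

$$G=\min\Big\{\sqrt K,\ \min_i\Big[\log\frac{\Theta_i^0}{\Theta_i}+\frac{\sqrt K}{b}|u_i-u|\Big]\Big\},\tag{8}$$

where $i$ ranges over the team. For a large constant $C_0$, put

$$d=C_0he^{-G/n},\qquad \omega_i=\Theta_i\max\{1-|u_i-u|/d,0\}.$$

If $a\ne0$, let $\mu$ solve the QP

$$\min\sum_{\omega_i>0}\mu_i^2/\omega_i\qquad\text{s.t.}\quad\sum_i\mu_iu_i=a,\quad\mu_i\ge0,\tag{9}$$

with $\mu_i=0$ whenever $\omega_i=0$. If $a=0$, let $\mu=0$.

The teams share the load through the functions $\psi_j(t)=\max\{1-|t/T-j-2|,0\}$, which sum to one. During cycle $j$, the input $v_i$ is the derivative of the position given by

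$$p_i=p_o-(1-\lambda_i/k_f)u_i,\qquad \lambda_i=\psi_j\mu_i.\tag{10}$$

Thus the team pushes only on $[(j+1)T,(j+3)T]$.

### C. Main Result

**Theorem 1.** Let $n\ge2$, and consider (1)–(2) under Assumptions 1 and 2. There is $c=c(n)>0$ such that, for all sufficiently large $N$, every causal controller has the following properties:

- there is a command for which
$$\hat w\ge c\,\frac{Fh^2}{K}\qquad\text{or}\qquad\delta_v\ge c\,\frac{FR}{V}\,\frac{h^3}{K^2};$$
- there is a command for which
$$\bar w\ge c\,\frac{Fh^2}{K^{3/2}}\qquad\text{or}\qquad\delta_v\ge c\,\frac{FR}{V}\,\frac{h^2}{K^3}.$$

**Theorem 2.** Let $n\ge3$. There are $\eta,C_0,C$, depending only on $n$, such that for all sufficiently large $N$ the design (7)–(10) is causal, exact and satisfies Assumption 2. For every command satisfying Assumption 1,

$$\hat w\le C\,\frac{Fh^2}{K},\qquad \bar w\le C\,\frac{Fh^2}{K^{3/2}}.$$

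For a class of controllers, let $\hat W_N$ and $\bar W_N$ be the infima, over its exact members, of the suprema of $\hat w$ and $\bar w$ over commands. Theorems 1 and 2 determine both orders for the causal class when $n\ge3$. The next theorem covers the other cases.

**Theorem 3.** Let $n\ge2$. Under Assumptions 1 and 2, as $N\to\infty$ with the other parameters fixed:

- for static controllers, $\hat W_N$ and $\bar W_N$ have order $N^{-2/n}$, and a causal fixed cage attains this order;
- for controllers with preview, $\hat W_N$ and $\bar W_N$ have order $N^{-1}$.

In particular, for $n=2$ all three classes have order $N^{-1}$.

**Remark 2.** The power of $N$ has a simple explanation. A cap of radius $d$ holds about $Nd^{n-1}$ robots of a uniform cage. A turning command forces them to change their total load at a rate of about $J/d$, while each can contribute a rate of at most $k_fV$. Hence $d$ is at least of order $h$, and the relative excess is of order $d^2$. The logarithms measure how weak a command must be before it turns too quickly for the robots to gather.

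## IV. Proof

We first convert a local shortage of robots into excess force, and then construct commands that cause such a shortage. Next we analyze the flow and the QP. The last subsection treats static controllers and preview.

### A. Excess Force During a Handover

By (4), $|\dot u_i|\le2$ and $|\dot\lambda_i|\le k_f$. In this subsection and the next, $r$ and $d$ are free parameters. Take $M\ge\max\{16,2\max|\varphi'|\}$ and $0<d\le1$. Take $r>0$ with

$$r\le1/(4M),\qquad Jr\le A,\qquad 3MJr^2\le\bar v.$$

Let $u$ be a smooth curve on $\mathbb S$ with $|\dot u|\le1/(2r)$. It defines a *block* of duration $6Mr$, given in local time by

$$a(t)=Jr\,\varphi\Big(\frac t{Mr}\Big)u(t),\qquad a(t+3Mr)=-a(t),\qquad 0\le t\le3Mr.\tag{11}$$

Each block has zero integral, and any concatenation of blocks satisfies Assumption 1.

Call an interval $[t,t']\subset[Mr,2Mr]$ *exposed* if

1. $t'-t\le Mrd$;
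2. $|u(t')-u(t)|\ge4d$;
3. at most $J/(4Mk_fd)$ robots satisfy $|u_i(t)-u(t)|\le2d$.

**Lemma 1.** There is $c_M>0$, depending only on $M$, with the following property. Suppose that every block of a command contains $P\ge1$ non-overlapping exposed intervals.

- If $\delta_v<c_MJr^2d^3$, then $\hat w\ge c_MJrd^2$.
- If $\delta_v<c_MPJr^2d^3$, then $\bar w\ge c_MPJrd^3$.

*Proof.* Let $\tilde v=v_o-v_c$, and let $\delta$ be the assumed threshold. Then $|\tilde v|\le\delta$ on all late blocks. An exposed interval has length at least $8rd$, so $P\le M/(8d)$. For small $c_M$ we therefore have $\delta\le Jr^2d/12$.

On the second half of a block put $u(t+3Mr)=-u(t)$, so that $a=|a|u$ throughout. Then

$$w_0:=\frac12\sum_i\lambda_i|u_i-u|^2=w-u^\top\dot{\tilde v}.\tag{12}$$

By integration by parts, the integrals of $w$ and $w_0$ over any subinterval of a late block differ by at most $(4+3M)\delta$.

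Let $[t,t']$ be exposed, and let $0\le z\le rd$. Each $u_i$ moves at most $d/2$ during $[t,t']$. The curve $u$ moves at most $d/2$ during each of $[t,t+z]$ and $[t'-z,t']$. Consider a robot within $d$ of $u$ at time $t+z$. It is counted in condition 3, and it is at least $d$ from $u$ at time $t'-z$. Between these two times its force changes by at most $k_fMrd$. Consequently,

$$\sum_i\lambda_i(t+z)\le\frac2{d^2}\big[w_0(t+z)+w_0(t'-z)\big]+\frac{Jr}4.$$

The left side is at least $u^\top\dot v_o$, so its integral over $z\in[0,rd]$ is at least $Jr^2d-3\delta$. It follows that

$$\int_t^{t'}w_0\ge Jr^2d^3/4.$$

Averaging $w$ over this interval gives the first claim. Since $w_0\ge0$, summing over the $P$ intervals and averaging over the block gives the second. ∎

### B. Commands That a Causal Team Cannot Anticipate

Fix a causal controller and any finite sequence of earlier blocks. We draw the next block at random, and for the analysis we continue the command by $a=0$ afterwards. By causality, later blocks do not affect which intervals of this block are exposed.

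Use $\kappa=1$ for the peak bound and $\kappa=K^{-1/2}$ for the mean bound. Set

$$r=\kappa/K,\qquad d=(4M^2)^{-1/n}h.$$

The threshold in condition 3 then equals $MNd^m$. The constant $M$ will be chosen last, and the constants below do not depend on it. Define the integer $k_*$ by $d\le\kappa2^{-k_*}<2d$. For large $N$, $1\le k_*\le K$.

Let $\xi_{kj}\in\mathbb R^m$ be independent, with density proportional to $e^{-|\xi|}$. Put $\kappa_0=1$ and $\kappa_k=\kappa$ for $k\ge1$. With $\mathbf e_1$ the first coordinate vector, define

$$Y(\sigma)=\sigma\mathbf e_1+\sum_{k=0}^{k_*}\sum_j\kappa_k2^{-k}\varphi(2^k\sigma-j)\,\xi_{kj}.\tag{13}$$

For the peak bound, the inner sum contains only $j=2^k-1$, and the only *target* is $\sigma^*=1$. For the mean bound, it runs over $0\le j<2^{k+1}$, and every $\sigma^*\in[1,2]$ is a target.

In both cases $\mathbb E|Y'(\sigma)|^2\le C$ for all $\sigma$. In the mean case, at most three terms per level are nonzero, and $\sum_k\kappa_k^2\le2$. In the peak case, $\varphi'(1+2^k(\sigma-1))$ is $O(2^k|\sigma-1|)$ and vanishes when $2^k|\sigma-1|>2$. Also, $\mathbb E|Y(\sigma)|\le C$ on $[1,3]$.

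The map $\Gamma(y)=(y,1)/\sqrt{1+|y|^2}$ from $\mathbb R^m$ to $\mathbb S$ is 1-Lipschitz. Define the block by

$$t(\sigma)=Mr+2r\int_{-1}^\sigma\sqrt{1+|Y'|^2},\qquad u(t(\sigma))=\Gamma(Y(\sigma)).$$

Then $u$ is smooth, $|\dot u|\le1/(2r)$, and

$$\mathbb E[t(\sigma')-t(\sigma)]\le Cr(\sigma'-\sigma)\qquad\text{for }\sigma'\ge\sigma.\tag{14}$$

Choose $M_0$ so that $\mathbb P(|Y(\sigma)|>M_0)\le0.01$ for each $\sigma\in[1,3]$. The map

$$\Psi(x)=\frac{(x_1,\dots,x_m)}{\max\{x_n,(1+M_0^2)^{-1/2}\}}$$

has a Lipschitz constant $\Lambda=\Lambda(n)$ on $\mathbb S$. It satisfies $\Psi(\Gamma(y))=y$ for $|y|\le M_0$.

**Lemma 2.** For a large enough $M=M(n)$ and every target $\sigma^*$, the interval $[t(\sigma^*),t(\sigma^*+4\Lambda d)]$ is exposed with probability at least $1/4$.

*Proof.* Put $\sigma_k=\sigma^*-2^{1-k}$ for $0\le k\le k_*$, and $\sigma_{k_*+1}=\sigma^*$. Let $\mathcal F_k$ be generated by the coefficients whose bumps in (13) do not vanish identically on $(-\infty,\sigma_k]$. These coefficients determine $t(\sigma_k)$ and the command up to that time. By causality,

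$$x_{ik}=\Psi\big(u_i(t(\sigma_k))\big)$$

is $\mathcal F_k$-measurable.

For $k\le k_*$, the level-$k$ bump with $j=\lfloor2^k\sigma^*\rfloor-1$ equals one at $\sigma^*$ and vanishes on $(-\infty,\sigma_k]$. Hence the conditional density $\rho_k$ of $Y(\sigma^*)$ given $\mathcal F_k$ is a mixture of translates of the density of $\kappa_k2^{-k}\xi_{kj}$. Therefore $\rho_0\le C$, and $\log\rho_k$ has Lipschitz constant $2^k/\kappa_k$. Integrating out the newly revealed coefficients gives

$$\mathbb E[\rho_k(x)\mid\mathcal F_{k-1}]=\rho_{k-1}(x)$$

for every $\mathcal F_{k-1}$-measurable $x$.

Define

$$\zeta_k=2\Lambda\,\frac{2^k}{\kappa}\,[t(\sigma_k)-t(\sigma_{k-1})],\qquad Z_k=\zeta_1+\dots+\zeta_k.$$

The speed limit gives $|x_{ik}-x_{i,k-1}|\le\zeta_k\kappa2^{-k}$. Thus $\rho_k(x_{ik})\le e^{\zeta_k}\rho_k(x_{i,k-1})$ for $1\le k\le k_*$. It follows that $e^{-Z_k}\rho_k(x_{ik})$ is a supermartingale, so

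$$\mathbb E\big[e^{-Z_{k_*}}\rho_{k_*}(x_{ik_*})\big]\le C.\tag{15}$$

By (14), $\mathbb EZ_{k_*+1}\le CKr/\kappa=C$. Choose $M_1$ with $\mathbb P(Z_{k_*+1}>M_1)\le0.01$. Let $\mathcal E$ be the event that $Z_{k_*+1}\le M_1$ and $|Y(\sigma^*)|\le M_0$.

On $\mathcal E$, a robot within $2d$ of $u$ at time $t(\sigma^*)$ satisfies

$$|Y(\sigma^*)-x_{ik_*}|\le(2\Lambda+M_1)d.\tag{16}$$

The function $\log\rho_{k_*}$ has Lipschitz constant at most $1/d$. The conditional probability of (16) given $\mathcal F_{k_*}$ is therefore at most $Cd^m\rho_{k_*}(x_{ik_*})$. Since $\mathbf 1_{\mathcal E}\le e^{M_1-Z_{k_*}}$, inequality (15) shows that $\mathcal E$ and (16) hold together with probability at most $Cd^m$. Sum over the robots and apply Markov's inequality. The probability that $\mathcal E$ holds and condition 3 fails is at most $C/M$.

Write $\sigma'=\sigma^*+4\Lambda d$. By (14), each of the events $t(\sigma')>2Mr$ and $t(\sigma')-t(\sigma^*)>Mrd$ has probability at most $C/M$. By symmetry of the coefficients, the first coordinate of $Y(\sigma')-Y(\sigma^*)$ is at least $4\Lambda d$ with probability at least $1/2$. If both points also have norm at most $M_0$, applying $\Psi$ gives condition 2.

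The interval is thus exposed with probability at least $1/2-0.03-C/M$, which exceeds $1/4$ for large $M$. ∎

*Proof of Theorem 1.* In the peak case, some realization of the block contains an exposed interval. In the mean case, take targets spaced $4\Lambda d$ apart in $[1,2]$. By linearity of expectation, some realization contains at least $c/d$ non-overlapping exposed intervals.

Select such realizations block after block. Apply Lemma 1 with $r=1/K$ and $P=1$ in the first case, and with $r=K^{-3/2}$ and $P\ge c/d$ in the second. Restoring the units gives the theorem. ∎

### C. Compression of the Team Near the Command

Let $n\ge3$, and consider an active cycle of the design in Section III. At most three terms of the sum in (7) are nonzero, so $|X|\le\nu/2$. In real time this gives

$$|\dot u_i|\le\nu/r\le1/2,\qquad |a||\dot u_i|\le J.\tag{17}$$

The field is measurable in $\sigma$ and $C^1$ in $x$. Since $\tau_\ell\ge\ell\ge b$ and $\nu\le\beta$, it satisfies $\|DX\|\le C/b$. It therefore generates a flow of diffeomorphisms of $\mathbb S$. Put

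$$q=\frac{\nu}{b+|y|},\qquad \tilde q=\nu\sum_\ell\varphi(|y|/\ell)\frac{\beta\tau_\ell}{(\beta\tau_\ell+|\Pi_\ell y|)^2}.$$

The matrix $DH_s(y)$ is symmetric. Its eigenvalues are $1/(s+|y|)$ on $y^\perp$ and $s/(s+|y|)^2$ along $y$. An orthogonal projection of rank $n-1$, compressed to a tangent space of $\mathbb S$, has trace at least $n-2\ge1$. Differentiating the cutoffs in (7) contributes a matrix of norm at most $C\eta q$, because $b+|y|\le4\ell$ on their supports.

The divergence on $\mathbb S$ of the projected field is the tangential trace of $DX$ minus $m\,x^\top X$. For small $\eta$, these facts give

$$\xi^\top DX\,\xi\le C_1\eta q|\xi|^2\ \text{ on }\mathbb R^n,\qquad \operatorname{div}\le-\frac q{16}-\frac{\eta\tilde q}8+m\nu\ \text{ on }\mathbb S,\tag{18}$$

where $C_1$ does not depend on $\eta$. Since $\nu S\le T\to0$, Liouville's formula bounds the area Jacobian along a trajectory by

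$$2\exp\Big(-\int_0^\sigma\Big(\frac q{16}+\frac{\eta\tilde q}8\Big)\Big).\tag{19}$$

The flow may stretch a cell, but only after making its area negligible. Fix $\alpha\in(1/n,1/m)$.

**Lemma 3.** If $\eta$ is small enough, then at every time each transported cell has diameter at most $N^{-\alpha}$ or area at most $2\Theta_i^0/N$.

*Proof.* Suppose that the diameter first reaches $N^{-\alpha}\le b$ at time $\sigma_1$. Until then, the values of $q$ on the convex hull of the cell are within a factor two of $q_i=q(\sigma,u_i)$. By (18), two trajectories in the cell satisfy

$$\frac d{d\sigma}|x-x'|\le(2C_1\eta q_i+\nu)|x-x'|.$$

The term $\nu$ accounts for the projection, since $(x-x')^\top x=|x-x'|^2/2$ on $\mathbb S$. With $I_i=\int_0^{\sigma_1}q_i$, we obtain

$$N^{-\alpha}\le CN^{-1/m}e^{2C_1\eta I_i}.$$

For small $\eta$, this forces $I_i\ge32K$. From time $\sigma_1$ on, (19) is at most $2e^{-I_i/32}\le2/N$ throughout the cell. ∎

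Fix such an $\eta$. Let $\mathcal T$ be the set of powers of two in $[T^2,S/8]$, so that $cK\le|\mathcal T|\le CK$. For $\sigma\in[S,3S]$ and $\tau\in\mathcal T$, interpolate $u$ affinely between the endpoints of $[\sigma-8\tau,\sigma]$. Let $\tau\beta_\tau(\sigma)$ be the maximum interpolation error, and put

$$B=\sum_{\tau\in\mathcal T}\beta_\tau^2.$$

The next lemma is a one-dimensional form of the estimates in [11], [12].

**Lemma 4.** $\int_S^{3S}B\,d\sigma\le CS$.

*Proof.* Extend $u$ by constants outside $[0,3S]$, and let

$$\Delta_\ell(\sigma)=u(\sigma)-\tfrac12[u(\sigma-\ell/2)+u(\sigma+\ell/2)].$$

The sum of $(1-\cos(\ell\xi/2))^2/(\ell\xi)^2$ over $\ell\in2^{\mathbb Z}$ is bounded uniformly in $\xi\ne0$. Plancherel's theorem gives

$$\sum_\ell\ell^{-2}\|\Delta_\ell\|_2^2\le C\|u'\|_2^2\le CS.$$

Refine the interpolant by repeated bisection. Step $k\ge0$ changes it by at most $(\sum|\Delta_{8\tau2^{-k}}|^2)^{1/2}$, where the sum runs over the $2^k$ new midpoints. After division by $\tau$, this quantity has squared norm in $L^2(d\sigma;\ell^2(\mathcal T))$ at most

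$$\sum_\tau2^k\tau^{-2}\|\Delta_{8\tau2^{-k}}\|_2^2\le C2^{-k}S.$$

Sum the norms over $k$. ∎

**Lemma 5.** Let $\sigma^*\in[S,3S]$. Every trajectory with $|x(\sigma^*)-u(\sigma^*)|\le2b$ satisfies

$$\int_0^{\sigma^*}(q+\tilde q)\ge c\,g(\sigma^*),\qquad g:=\nu\max\Big\{K,\frac{K^{3/2}}{1+B}\Big\}.$$

*Proof.* Fix $\tau\in\mathcal T$. Let $z$ be the slope of the interpolant on $[\sigma^*-8\tau,\sigma^*]$, and let $\gamma=\beta+\beta_\tau(\sigma^*)$. Consider $\sigma\in[\sigma^*-2\tau,\sigma^*-\tau]$. The trajectory moves at most $\beta\tau$ between $\sigma$ and $\sigma^*$, and $2b\le\beta\tau$. Hence

$$b+|y|\le3\tau,\qquad |y-(\sigma^*-\sigma)z|\le2\gamma\tau.\tag{20}$$

The first inequality gives $q\ge\nu/(3\tau)$. The intervals for different $\tau$ do not overlap, so $\int q\ge c\nu K$.

We claim that also

$$q+\tilde q\ge c\nu\beta/(\gamma^2\tau).\tag{21}$$

If $|z|\le10\gamma$, then $b+|y|\le23\gamma\tau$, and (21) follows from $\beta\le\gamma$.

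Suppose that $|z|>10\gamma$. Then $0.8\tau|z|\le|y|\le2.2\tau|z|$, and in particular $|y|\ge b$. Choose a scale $\ell$ with $|y|/\ell\in[1,2]$, so that $0.4\tau|z|\le\ell\le2.2\tau|z|$. For $0\le s\le6\tau$,

$$|u(\sigma)-u(\sigma-s)-sz|\le2\gamma\tau\le0.2\tau|z|.$$

Thus $\tau_\ell$ exists and lies in $[0.2\tau,2.4\tau]$. Taking $s=\tau_\ell$ and applying $\Pi_\ell$ gives $|\Pi_\ell z|\le10\gamma$. By (20), $|\Pi_\ell y|\le22\gamma\tau$. The term of $\tilde q$ at scale $\ell$ now gives (21).

Integrate (21), sum over $\tau$, and use the Cauchy–Schwarz inequality:

$$\int_0^{\sigma^*}(q+\tilde q)\ge c\nu\beta\,\frac{|\mathcal T|^2}{\sum_\tau(\beta+\beta_\tau)^2}\ge\frac{c\nu K^{3/2}}{1+B}.\qquad∎$$

### D. Feasibility and Performance of the QP

We first collect the properties of $G$. By (8) and (19), $-1\le G\le\sqrt K$. Hence $d=N^{-1/n+o(1)}$, and in particular $\sqrt K\,d/b\to0$. Definition (8) then gives

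$$\Theta_i\le Ce^{-G}/N\qquad\text{whenever }|u_i-u|\le d.\tag{22}$$

In an active cycle, $G$ and $\log\Theta_i$ are Lipschitz in $\sigma$ with constant $C\sqrt K/b\le1/d$. In real time, their rates are at most $4\Omega$, where

$$\Omega=J/(|a|d).$$

The same bounds on $d$, on $\Theta_i$ and on the real-time rates hold trivially in an idle cycle.

In an active cycle we also have

$$G\ge\min\{\sqrt K,cg\}-1\qquad\text{on }[S,3S].\tag{23}$$

To see this, consider the bracket in (8). If $|u_i-u|\ge b$, it is at least $\sqrt K-1$. If the cell has diameter greater than $N^{-\alpha}$, it is at least $K-1$ by Lemma 3. In the remaining case the whole cell lies within $2b$ of $u$, so Lemma 5 and (19) apply.

*Feasibility.* Consider a cycle of either kind, and fix a time in its first half at which $a\ne0$. Put

$$L=uu^\top+d^{-1}(I-uu^\top),\qquad z_i=Lu_i,\qquad Q=d^{-m}\sum_i\omega_iz_iz_i^\top.$$

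The transported cells partition $\mathbb S$. The sum defining $Q$ is therefore a Riemann sum for the function

$$x\mapsto\max\{1-|x-u|/d,0\}\,(Lx)(Lx)^\top.$$

This function is bounded by $C$, is $C/d$-Lipschitz, and is supported in a cap of radius $d$. The cells of diameter at most $N^{-\alpha}=o(d)$ contribute an error $o(d^m)$. By Lemma 3, the other cells have total area at most $C/N=o(d^m)$. Rotational symmetry about $u$ now gives

$$Q=c_0uu^\top+c_1(I-uu^\top)+o(1),$$

where $c_0,c_1>0$ depend only on $n$. The error is uniform over times and commands. The same splitting of the cells gives $\sum_{|u_i-u|\le d}\Theta_i\le Cd^m$.

Without its sign constraints, (9) has the unique solution

$$\mu_i=d^{-m}\omega_i\,z_i^\top Q^{-1}La.\tag{24}$$

Here $La=a=|a|u$, while $|z_i|\le2$ and $z_i^\top u=1-o(1)$ in the cap. Hence

$$\mu_i=d^{-m}\omega_i|a|\,(1/c_0+o(1))\ge0,$$

so (24) solves (9).

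*Speed limit.* Formula (24) remains valid at nearby times with $L$ and the factor $d^{-m}$ frozen, both there and in $Q$, because they cancel. By (17), the rate bounds above and $|\dot u|\le J/|a|$, the robots in the cap satisfy

$$|\dot\omega_i|\le C\Omega\Theta_i,\qquad |\dot z_i|\le\Omega$$

almost everywhere. Moreover $|L\dot a|\le\Omega|a|$, and summing over the cap gives $\|\dot Q\|\le C\Omega$. Differentiating (24) and using (22), we obtain

$$|\dot\mu_i|\le C\Omega|a|\Theta_id^{-m}=CJ\Theta_id^{-n}\le Ck_f/C_0^n.$$

Choose $C_0$ so that the right side is at most $k_f/4$.

Similarly, $\mu_i\le Ck_fd|a|/J$. Thus $\mu_i$ is continuous at the zeros of $a$, and its Lipschitz bound extends across them. This estimate also gives $\mu_i=o(T)$. Since $|\dot\psi_j|\le1/T$, we have $|\dot\lambda_i|\le k_f/2$ and $\lambda_i\le k_f/2$ for large $N$. Together with (10) and (17), this verifies Assumption 2.

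The design uses no future values of the command, so it is causal. It is exact because $\dot v_o=\sum_j\psi_ja=a$.

*Excess force.* All robots with $\mu_i>0$ lie within $d$ of $u$. Hence

$$\sum_i\mu_i-|a|=\frac12\sum_i\mu_i|u_i-u|^2\le|a|d^2.\tag{25}$$

The excess $w$ is the $\psi_j$-weighted average of these quantities over the working teams.

In an idle cycle, $|a|\le2JK^{-2}$, so (25) is at most $CJh^2K^{-2}$. In an active cycle, (23) bounds it by

$$CJh^2r\big(e^{-c\sqrt K}+e^{-cg}\big).$$

Since $r\le A/J$, we have $re^{-c\sqrt K}\le K^{-2}$ for large $N$. If $\nu=\beta$, then $g\ge\sqrt K$, and the second term obeys the same bound. If $\nu=r/2$, we use $re^{-cg}\le Cr/g$. In both cases,

$$|a|d^2\le CJh^2\min\Big\{\frac1K,\frac{1+B}{K^{3/2}}\Big\}.$$

The first entry bounds the peak. By Lemma 4, the second bounds the average over each working interval. The proof of Theorem 2 is complete. ∎

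### E. Static Controllers and Preview

In this subsection, constants may depend on all parameters except $N$.

*Lower bounds.* Fix admissible constants $M$ and $r$ in (11); note that $r\le1/64$. Repeat a single block in which $u$ follows a great circle at speed $1/(2r)$. Within $[Mr,2Mr]$, take an arc of length one and cut from it $\lfloor1/(5d)\rfloor$ consecutive pieces of length $5d$. Every chord of this arc is at least $0.95$ times as long as the corresponding subarc. Each piece therefore satisfies conditions 1 and 2. Let $N_l$ be the number of robots within $2d$ of $u$ at the start of piece $l$.

For any controller, each $u_i$ moves at most $1/16$ as fast as $u$. Since $(0.95-1/16)\,5d>4d$, a robot is counted in at most one $N_l$ per block. At least half the pieces therefore have $N_l\le CNd$. With $d=cN^{-1/2}$ and $c$ small, these pieces are exposed. Lemma 1 gives $\hat w\ge\bar w\ge c/N$ for every exact controller, even with preview.

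For a static controller, the map $x\mapsto U_i(Jrx)$ has Lipschitz constant $2r\le1/2$. The set

$$\{x\in\mathbb S:|U_i(Jrx)-x|\le2d\}$$

consequently has diameter at most $8d$ and area at most $Cd^m$. Averaging over rotations yields an arc on which the mean of the $N_l$ is at most $CNd^m$. With $d=cN^{-1/n}$, at least half its pieces are exposed. Lemma 1 gives $\hat w\ge\bar w\ge cN^{-2/n}$.

*Static upper bound.* Keep one team at its home points, and use (9) with $G=0$ and $\lambda_i=\mu_i$. The analysis of idle cycles in Section IV-D holds for every $n\ge2$. By (25), $w\le AC_0^2h^2$.

*Upper bound with preview.* Let $s=C_2/N$, with $C_2$ chosen below. Put

$$\rho(t)=|a(t)|/J+100s,\qquad t_{-1}=t_0=0,\qquad t_{j+1}-t_j=D_j=\sqrt{s\rho(t_j)}\quad(j\ge0).$$

Then $10s\le D_j\le\rho(t_j)/10$ and $\sup_jD_j\to0$. Since $\rho$ is 1-Lipschitz, consecutive steps are within a factor two of each other. Also, $\rho$ is within a factor two of $\rho(t_j)$ on $[t_{j-1},t_{j+1}]$. Let $\chi_j$ be the piecewise linear hat functions for these nodes.

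On $[t_{j-1},t_{j+1}]$, the vector $a(t)$ lies in a regular simplex with center $a(t_j)$ and inradius $2JD_j$. Let $a_{jl}$ be its vertices, and let $\theta_{jl}(t)\ge0$ be the barycentric coordinates of $a(t)$. Assign the force $\chi_j\theta_{jl}a_{jl}$ to a squad of robots. These forces sum to $a$.

Each squad pushes in a constant direction. Its force magnitude changes at a rate of at most $C\rho(t_j)/D_j=CD_j/s$. Since $D_j\ge10s$, a squad of $O(D_j/s)$ robots can share this force equally, with $|\dot\lambda_i|\le k_f$ and $\lambda_i=O(D_j)$.

Reserve the squad during $[t_{j-1}-\pi,t_{j+1}]$. This leaves time to reach the required direction along the unit sphere with zero force. Squads reserved before time zero start in position. At any instant at most $C/s$ robots are reserved, and this is at most $N$ for large $C_2$. Assigning free robots in the order of the reservations therefore succeeds.

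Finally, $|a_{jl}-a|\le CD_j$. For $a\ne0$, we also have $|a_{jl}|\le(|a_{jl}|^2+|a|^2)/(2|a|)$. Hence

$$\sum_l\theta_{jl}|a_{jl}|-|a|\le C\min\{D_j,D_j^2/|a|\}\le Cs,$$

where the first entry is used when $|a|\le Js$ and the second otherwise. Thus $w\le C/N$, which completes the proof of Theorem 3. ∎

## V. Comparison with the Regularized QP

Because the results are asymptotic, we compare them with [1] analytically. In our variables, the allocation of [1] for a requested acceleration $y$ is

$$\min_{\lambda\ge0}\ \epsilon\sum_i\lambda_i^2+\Big|\sum_i\lambda_iu_i-y\Big|^2,\tag{26}$$

where $\epsilon>0$ and the fixed unit vectors $u_i$ positively span $\mathbb R^n$. Its excess does not vanish as the team grows, for any choice of cage.

**Proposition 1.** For every $n\ge2$, every such cage and every $\epsilon>0$, there is a ray of requests $y$ on which the solution of (26) satisfies

$$\sum_i\lambda_i\ge1.02\,\Big|\sum_i\lambda_iu_i\Big|>0.$$

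*Proof.* The optimality conditions are

$$\lambda_i=\max\{u_i^\top z,0\},\qquad y=\epsilon z+\sum_i\lambda_iu_i.$$

Thus every $z\in\mathbb R^n$ arises from some request. The net force is the gradient of $\frac12\sum_i\max\{u_i^\top z,0\}^2$. By positive spanning, this $C^1$ function grows quadratically, so its gradient is onto.

Choose $x\in\mathbb S$ whose open cap of angular radius $20^\circ$ contains the fewest $u_i$. Choose a unit vector $z$ for which the net force is a positive multiple of $x$. There is $x'\in\mathbb S$ at least $40^\circ$ from $x$ and at most $40^\circ$ from $z$.

The $20^\circ$ cap around $x'$ is disjoint from the cap around $x$. It contains at least as many robots, and each of them has $\lambda_i\ge1/2$. Since every $\lambda_i\le1$, at least one third of $\sum_i\lambda_i$ is applied outside the cap around $x$. Therefore

$$\Big|\sum_i\lambda_iu_i\Big|=\sum_i\lambda_iu_i^\top x\le\Big(1-\frac{1-\cos20^\circ}3\Big)\sum_i\lambda_i\le0.98\sum_i\lambda_i.$$

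Scaling $z$ gives the ray. ∎

If the directions become uniformly distributed, the same optimality conditions show that the ratio of total force to net force tends to

$$\frac{\int_{\mathbb S}\max\{x_1,0\}}{\int_{\mathbb S}\max\{x_1,0\}^2}.$$

This equals $4/\pi$ in the plane and $3/2$ in space. With the localized weights of (9), a fixed cage achieves the ratio $1+O(N^{-2/n})$.

## VI. Conclusions

We have determined the optimal order of the excess contact force for large teams of speed-limited robots pushing a ball. In the plane, a fixed cage with a localized QP is order-optimal, even against controllers that know the future. In higher dimensions, moving the robots causally saves a factor of order $\log N$ in the peak excess and $(\log N)^{3/2}$ in the mean excess. A polynomial saving requires information about the future command.

The causal design establishes sharpness only for very large $N$, and it assumes an exact model without collisions between robots. The optimal constants, the value of a short preview window and the effect of collision constraints remain open.
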